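# Which Nash Equilibria Survive Vanishing Type Ambiguity? A Threshold for Generic Two-Player Games under MINthenMAX

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nehama's games with type ambiguity, a player knows which types his opponent may have but holds no prior on them. He ranks actions by their worst payoff and then by their best one (MINthenMAX). We ask Harsanyi's purification question in this model: which Nash equilibria of a bimatrix game survive when the two payoff matrices are replaced by $p$ and $q$ nearby types?

The answer is governed by a threshold. For almost every game and perturbation, an equilibrium in which each player mixes $k\ge2$ actions can survive only if $p+q\le k$. Conversely, whenever $p+q\le k$, such an equilibrium survives for some open set of games and perturbations. In particular, once the total number of types exceeds the number of actions of one of the players, generically only the pure Nash equilibria remain. The tie-breaking step is responsible: under the worst-case criterion alone, every Nash equilibrium of a nondegenerate game survives.

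Finally, we analyze the case $p=1$, $q=2$ for generic games. If the perturbation has i.i.d. entries with a density, an equilibrium on $k\ge2$ actions survives with probability exactly $1-2/k$, whatever the payoffs and the density.

**Keywords:** Type ambiguity, MINthenMAX equilibrium, Purification, Bimatrix games, Genericity

## 1 Introduction

Payoffs are never known exactly, so it is natural to ask of an equilibrium whether it withstands a little uncertainty about them. For Bayesian players the answer is Harsanyi's purification theorem [11]: in almost every game, every Nash equilibrium is a limit of equilibria of games with small private payoff disturbances.

Nehama [13] studied the model obtained by deleting the priors from a Bayesian game. He showed that a mixed equilibrium always exists if the players maximize their worst-case payoff (MIN). He argued that this criterion leaves too many ties, and characterized MINthenMAX as its finest refinement subject to three axioms. He also gave a $2\times2$ game with no MINthenMAX equilibrium (MINthenMAX-NE).

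Without ambiguity, MINthenMAX-NE is just Nash equilibrium. In this work we ask what is left of Nash equilibrium when the ambiguity is positive but arbitrarily small. We start from a bimatrix game, give the row player $p$ types and the column player $q$ types, and let the distance $\varepsilon$ between the types tend to zero. A Nash equilibrium *survives* if, for all small $\varepsilon$, the resulting game has an equilibrium in which the types together use exactly the same actions. Throughout, both equilibrium actions and deviations may be mixed.

### A coordination game

Two players try to meet at one of three locations, and both get $0$ if they fail. The row player values a meeting at the three locations at $(1,3,6)$, and the column player at $(1,1,1)$. The completely mixed Nash equilibrium is
$$\bar x=\left(\tfrac13,\tfrac13,\tfrac13\right),\qquad \bar y=\left(\tfrac23,\tfrac29,\tfrac19\right),$$
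and it gives the row player $\frac23$.

Now let the column player's values be either $(1,1,1-\varepsilon)$ or $(1,1-\varepsilon,1)$. No mixed action makes both types indifferent among all three locations, so they cannot both play $\bar y$. They can, however, divide $\bar y$ between them. Against $\bar x$, they best-respond with
$$y_1=\left(\tfrac12,\tfrac12,0\right),\qquad y_2=\left(\tfrac45,0,\tfrac15\right),$$
and $\bar y=\frac49y_1+\frac59y_2$. The action $\bar x$ earns $\frac23$ against each type. Any action that earns more against one type earns less against the other. Hence this profile is a MINthenMAX-NE, and the Nash equilibrium survives.

If the second type has the values $(1-\varepsilon,1,1)$ instead, the same equilibrium does not survive (Section 5).

### The threshold

Call the number $k$ of actions that each player uses in a Nash equilibrium its *size*. Our main result (Thm. 8) is that, for almost every game and perturbation, an equilibrium of size $k\ge2$ can survive only in the manner of the example. In the limit, each player's types sit at the vertices of a simplex around his Nash action, none of them plays a pure action, and everyone gets his Nash payoff against every opposing type. There is room for this only if
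$$p+q\le k.$$
We show that this bound is tight for all $p$, $q$, and $k$ (Thm. 12).

Consequently, with enough types, the MINthenMAX-NE are generically the pure Nash equilibria and nothing else (Cor. 9). For large random games this leaves no equilibrium at all with probability tending to $1/e$. Under MIN, in contrast, no equilibrium of a nondegenerate game is lost (Prop. 7).

For $p=1$ and $q=2$ we give a necessary and sufficient condition for survival in generic games. It yields the survival probability $1-2/k$ for i.i.d. perturbations with a density (Thm. 13).

### Small ambiguity in other models

The closest work we know is by Decerf and Riedel [7]. They extended the purification theorem to $2\times2$ games with ambiguous disturbances and maxmin players, and obtained the Ellsberg equilibria of Riedel and Sass [14] as limits. Stauber [16] studied robustness to ambiguous beliefs when only approximate optimality is required. Crespi, Radi, and Rocca [6] studied the robust games of Aghassi and Bertsimas [1] as the players' uncertainty about their own payoffs vanishes. These works do not use best-case tie-breaking. Moreover, survival by splitting needs $k\ge3$ in our generic setting, so it cannot be seen in $2\times2$ games.

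Some other solution concepts are known to exclude mixing generically. Examples are strong Nash equilibrium [4] and equilibrium in random games with lexicographically ordered payoff vectors [5]. Here both lexicographic criteria come from a single payoff matrix, and mixed equilibria do persist on open sets. The difficulty is to find out when they stop doing so. Our proof uses the gap between equilibrium actions and payoff-equalizing actions discussed by Aumann and Maschler [2], and the semialgebraic approach to genericity of Blume and Zame [3].

## 2 Model

The row player has $m$ pure actions and the column player has $n$. We write $\Delta_m,\Delta_n$ for the sets of mixed actions, $e_j$ for pure actions, and $\mathbf 1$ for an all-ones vector. For a set $I$ of actions, $D_I$ is the space of vectors supported in $I$ whose coordinates sum to zero.

A *$(p,q)$-game* is a list
$$G=(A_1,\dots,A_p;B_1,\dots,B_q),\qquad A_t\in\mathbb R^{m\times n},\quad B_s\in\mathbb R^{n\times m},$$
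where $p,q\ge1$. If the actions $x$ and $y$ are played, row type $t$ gets $x^\top A_ty$ and column type $s$ gets $y^\top B_sx$. All $pq$ pairs of types are possible, and each player knows only his own type. This is the two-player, private-values case of the model of [13], with a product state space. We denote the vector space of $(p,q)$-games by $\mathcal G$.

A *profile* $\sigma=(x_1,\dots,x_p;y_1,\dots,y_q)$ assigns a mixed action to each type. Its *support* is the pair $(\bigcup_t\operatorname{supp}x_t,\ \bigcup_s\operatorname{supp}y_s)$. We write $X=\operatorname{conv}\{x_t\}$ and $Y=\operatorname{conv}\{y_s\}$. Definitions given for the row player apply symmetrically to the column player.

### 2.1 Best responses

**Definition 1** (MIN-BR and MINthenMAX-BR [13]). For a type with matrix $M$ facing $y_1,\dots,y_q$, an action $x\in\Delta_m$ is a *MIN-BR* if it maximizes $\min_s x^\top My_s$. It is a *MINthenMAX-BR* if, in addition, it maximizes $\max_s x^\top My_s$ among the MIN-BRs. A profile is a *MIN-NE* (a *MINthenMAX-NE*) if every type plays a best response of the corresponding kind.

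We call $y\in Y$ a *witness* for $x$ if $x$ is an ordinary best response to $y$, and $y$ minimizes $x^\top My$ over $Y$.

**Lemma 2.**

(a) *An action is a MIN-BR if and only if it has a witness. A witness for one MIN-BR is a witness for all of them.*

(b) *If $x$ has a witness $\sum_s\lambda_sy_s$ with all $\lambda_s>0$, then $x$ is a MINthenMAX-BR.*

*Proof.* The point $y$ is a witness for $x$ exactly when $(x,y)$ is a saddle point of the zero-sum game $M$ on $\Delta_m\times Y$. Thus (a) follows from the minimax theorem and the interchangeability of saddle points. In (b), the given point is a witness for every MIN-BR. Hence every MIN-BR earns the value of this zero-sum game against each $y_s$, and they all have the same best case. ∎

### 2.2 Generic bimatrix games

A bimatrix game $(A,B)$ is *nondegenerate* if no mixed action has more pure best responses than the size of its support. We use the following standard facts [17]. Almost every game is nondegenerate. If $(\bar x,\bar y)$ is a Nash equilibrium of such a game, with support $(I,J)$, then $|I|=|J|=k$, and $I$ and $J$ are exactly the sets of pure best responses. Moreover,
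$$\bar y\text{ is the only vector }y\text{ supported in }J\text{ with }\mathbf 1^\top y=1\text{ and }Ay\text{ constant on }I,\tag{1}$$
and likewise for $\bar x$. In particular, a Nash equilibrium is determined by its support.

Let $v=\bar x^\top A\bar y$. The row player's *surpluses* are the numbers
$$c_j=\bar y_j\,(\bar x^\top Ae_j-v),\qquad j\in J.$$
They sum to zero.

Let $\bar A$ be the $I\times J$ submatrix of $A$, with $v$ subtracted from every entry. If $\bar Ay$ is constant, then applying (1) to $y+(1-\mathbf 1^\top y)\bar y$ shows that $y$ is a multiple of $\bar y$. Hence $\ker\bar A=\mathbb R\bar y$, and $\mathbf 1$ is not in the image of $\bar A$. So there is a unique $\hat x\in\mathbb R^I$ with $\hat x^\top\bar A=0$ and $\mathbf 1^\top\hat x=1$. We call it the row player's *equalizer*. It may have negative coordinates.

**Definition 3** (Generic game). A nondegenerate game is *generic* if each of its Nash equilibria of size at least two satisfies:

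- **(G1)** For each player, no nonempty proper subfamily of his surpluses sums to zero.
- **(G2)** $\bar y^\top B\hat x\ne\bar y^\top B\bar x$.

**Lemma 4.** *Almost every bimatrix game is generic.*

*Proof.* Let $(A,B)$ be nondegenerate. All the games $(A+\mathbf 1a^\top,B+\mathbf 1b^\top)$ have the same best responses, and hence the same finitely many equilibria. The sum of the row player's surpluses over a nonempty $J'\subsetneq J$ changes by $\sum_{j\in J'}\bar y_j(a_j-a^\top\bar y)$, which is a nonzero linear function of $a$. The column player is symmetric, so (G1) holds for almost all $(a,b)$.

If $a$ is such that (G1) holds for the row player, then $\hat x\ne\bar x$. The equalizer does not depend on $b$, and $b$ changes $\bar y^\top B(\hat x-\bar x)$ by $b^\top(\hat x-\bar x)$. So (G2) holds for almost all $b$. The lemma follows by Fubini's theorem. ∎

### 2.3 Vanishing ambiguity

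An *instance* $w=(A,B,H,K)$ consists of a bimatrix game and a *perturbation* $H=(H_1,\dots,H_p)$, $K=(K_1,\dots,K_q)$. It defines the $(p,q)$-games $G_\varepsilon(w)$ with
$$A_t=A+\varepsilon H_t,\qquad B_s=B+\varepsilon K_s.$$
"Almost every instance" refers to Lebesgue measure, with $m,n,p,q$ fixed. How small $\varepsilon$ has to be may depend on the instance.

The next lemma attaches a Nash equilibrium to every equilibrium under small ambiguity. Part (a) is in the spirit of Lo's comparison of multiple-prior equilibria with Nash equilibria [12].

**Lemma 5.** *Let $(A,B)$ be nondegenerate, and let $G_0=G_0(w)$.*

(a) *Every MIN-NE of $G_0$ has the support of a Nash equilibrium $(\bar x,\bar y)$. The unique witness for each $x_t$ is $\bar y$, and the unique witness for each $y_s$ is $\bar x$. In particular, $\bar x\in X$ and $\bar y\in Y$.*

(b) *Let $\sigma^r$ be a MIN-NE of $G^r$, where $G^r\to G_0$ and $\sigma^r\to\sigma$. Then $\sigma$ is a MIN-NE of $G_0$, and $\sigma^r$ has the same support as $\sigma$ for all large $r$.*

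*Proof.* (a) Let $\bar y$ be any witness for some $x_t$, and $\bar x$ any witness for some $y_s$. By Lemma 2, all the $x_t$ are best responses to $\bar y$, and hence so is $\bar x\in X$. By symmetry, $(\bar x,\bar y)$ is a Nash equilibrium. Nondegeneracy gives $\bigcup_t\operatorname{supp}x_t\subseteq\operatorname{supp}\bar x$, and $\bar x\in X$ gives the reverse inclusion. The same holds for $\bar y$. Since the support determines the equilibrium, the witnesses are unique.

(b) A limit of witnesses for $x_t^r$ is a witness for $x_t$, so $\sigma$ is a MIN-NE. An action used in $\sigma$ is used in $\sigma^r$ for all large $r$. Conversely, an action used by $x_t^r$ for infinitely many $r$ is a best response to a limit of witnesses, that is, to $\bar y$. It therefore belongs to $\operatorname{supp}\bar x$. ∎

By compactness, for all small $\varepsilon$ every MIN-NE of $G_\varepsilon(w)$ has the support of a Nash equilibrium. The question is which Nash equilibria occur.

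**Definition 6** (Survival). A Nash equilibrium of a nondegenerate game $(A,B)$ *survives* in the instance $w$ if, for all small $\varepsilon>0$, the game $G_\varepsilon(w)$ has a MINthenMAX-NE with the same support. *Survival under MIN* is defined in the same way, using MIN-NE.

The set of $\varepsilon$ for which such a profile exists is semialgebraic, so it is a finite union of points and intervals. Hence, if an equilibrium does not survive, no such profile exists for any small $\varepsilon>0$. Pure equilibria of a nondegenerate game are strict, so they always survive.

**Proposition 7.** *Every Nash equilibrium of a nondegenerate game survives under MIN, for all $p,q$ and every perturbation.*

The proof is in Appendix A.

## 3 The survival threshold

**Theorem 8.** *The following holds for almost every instance $w$. Let $(\bar x,\bar y)$ be a surviving Nash equilibrium of size $k\ge2$. Then*
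$$p+q\le k.$$
*Moreover, let $\sigma$ be any limit point, as $\varepsilon\to0$, of MINthenMAX-NE of $G_\varepsilon(w)$ that have the support of $(\bar x,\bar y)$. Then:*

- *$X$ and $Y$ are simplices with $p$ and $q$ vertices, containing $\bar x$ and $\bar y$ in their relative interiors;*
- *no type plays a pure action in $\sigma$;*
- *$x_t^\top Ay_s=\bar x^\top A\bar y$ and $y_s^\top Bx_t=\bar y^\top B\bar x$ for all $t$ and $s$.*

**Corollary 9.** *Let $p+q>\min(m,n)$. For almost every instance $w$ and all small $\varepsilon>0$, the MINthenMAX-NE of $G_\varepsilon(w)$ are exactly the profiles in which all types follow one pure Nash equilibrium of $(A,B)$.*

A game with i.i.d. continuously distributed payoffs has no pure Nash equilibrium with probability tending to $1/e$ as $m,n\to\infty$ [9]. So suppose that the entries of $w$ are i.i.d. with a density and that $p+q>\min(m,n)$. Then the probability that $G_\varepsilon(w)$ has no MINthenMAX-NE for any small $\varepsilon>0$ also tends to $1/e$.

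To prove the theorem, we first identify the two ways in which a MINthenMAX player generically mixes. For a nonempty set $S$ of column types and a matrix $M$, and for an action $x$ with support $I'$, put
$$V_S=\operatorname{span}\{y_s-y_{s'}:s,s'\in S\},\qquad Z_S=\{\xi\in D_{I'}:\xi^\top MV_S=0\}.$$
Thus $x^\top MV_S=0$ says that $x$ earns the same against all types in $S$. The space $Z_S$ consists of the directions in which $x$ can move without losing this property.

**Definition 10** (Balanced profile). For a type with matrix $M$, the action $x$ is

- *pinned* if $x^\top MV_S=0$ and $Z_S=\{0\}$ for some $S$;
- *insured* if it earns the same against all opposing types, and $My$ is constant on $\operatorname{supp}x$ for some $y$ in the affine hull of $Y$.

A profile is *balanced* in $G$ if the action of every type is pinned or insured.

Note that this definition involves no optimality inequalities. For example, every pure action is pinned.

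**Lemma 11.** *The space $\mathcal G$ has a finite partition into semialgebraic cells, each either open or of lower dimension, such that every open cell $\mathcal C$ has the following properties.*

(a) *Every MINthenMAX-NE of a game in $\mathcal C$ is balanced. In it, for each player, either the actions of his types are linearly independent or their span contains a pure action.*

(b) *Suppose that a fixed profile is balanced in every game along a continuous path in $\mathcal C$. If it is a MINthenMAX-NE of one of these games, then it is a MINthenMAX-NE of all of them.*

The proof is in Appendix B. It is the only part of the proof of Theorem 8 that uses the best-case criterion.

**Proof of Theorem 8.**

*Step 1: The instances we consider.* Call $w$ *stable* if there are a neighborhood $W$ of $w$, a number $\varepsilon_0>0$, and an open cell $\mathcal C$ such that $G_\varepsilon(w')\in\mathcal C$ for all $w'\in W$ and $0<\varepsilon<\varepsilon_0$. We claim that almost every instance is stable.

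Take a cylindrical decomposition (see Appendix B) of the space of pairs $(w,\varepsilon)$, with $\varepsilon$ as the last coordinate. Choose it adapted to the hyperplane $\varepsilon=0$ and to the preimages of the cells of Lemma 11. Let $O$ be an open cell of instances. The cell just above $O\times\{0\}$ has the form $\{(w,\varepsilon):w\in O,\ 0<\varepsilon<f(w)\}$, where $f$ is positive and continuous, or infinite. It is mapped into a single cell $\mathcal C$. For fixed $\varepsilon>0$, the map $w\mapsto G_\varepsilon(w)$ is linear and onto, so $\mathcal C$ has interior points and is an open cell. Thus every $w\in O$ is stable. The open cells cover almost all instances, which proves the claim.

Fix a stable $w$ whose game $(A,B)$ is generic, and let $(I,J)$ be the support of $(\bar x,\bar y)$. Let $\sigma^r\to\sigma$ be MINthenMAX-NE of $G_{\varepsilon_r}(w)$ with support $(I,J)$, where $0<\varepsilon_r<\varepsilon_0$ and $\varepsilon_r\to0$. By Lemma 5, $\sigma$ has support $(I,J)$, and $\bar y$ is a witness for every $x_t$.

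*Step 2: The point $\bar y$ is in the relative interior of $Y$.* Let $V^r\subseteq D_J$ be the span of the differences $y_s^r-y_{s'}^r$. Passing to a subsequence, we may assume that these spaces have a common dimension and converge to a space $V\subseteq D_J$ of that dimension. The space $V$ contains all the differences $y_s-y_{s'}$. A priori it could be larger than their span, for example if the actions of two types merge in the limit.

For $z\in D_J$, let $w^z$ be the instance obtained by multiplying $A$ and all the $H_t$ on the right by $\mathrm{Id}-z\mathbf 1^\top$. Choose $\rho>0$ such that $w^z\in W$ whenever $\|z\|<\rho$.

Let $z\in V^r$. We claim that $\sigma^r$ is balanced in $G_{\varepsilon_r}(w^z)$. It is balanced in $G_{\varepsilon_r}(w)$ by Lemma 11(a), and the column types are unchanged. The matrix $M$ of a row type becomes $M'=M(\mathrm{Id}-z\mathbf 1^\top)$, which agrees with $M$ on vectors with coordinate sum zero. So pinned actions stay pinned. If $y$ is in the affine hull of the $y_s^r$, then so is $y+z$, and $M'(y+z)=My$. So insured actions stay insured.

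If also $\|z\|<\rho$, the path $G_{\varepsilon_r}(w^{\theta z})$, $\theta\in[0,1]$, lies in $\mathcal C$. By Lemma 11(b), $\sigma^r$ is a MINthenMAX-NE of $G_{\varepsilon_r}(w^z)$.

Now take $z\in V$ with $\|z\|<\rho$, and $z^r\in V^r$ with $z^r\to z$. Applying the above to $z^r$ and passing to the limit, we find that all the $x_t$ are MIN-BRs to $y_1,\dots,y_q$ for the single matrix $A(\mathrm{Id}-z\mathbf 1^\top)$. By Lemma 2, they have a common witness $y\in Y$. Their supports cover $I$, so $A(y-z)$ is constant on $I$, and (1) gives $y-z=\bar y$. We have shown that
$$\bar y+z\in Y\qquad\text{for all }z\in V\text{ with }\|z\|<\rho.$$
Hence the affine hull of $Y$ is $\bar y+V$, and $\bar y$ is in the relative interior of $Y$.

*Step 3: Payoffs and independence.* The linear function $y\mapsto x_t^\top Ay$ attains its minimum over $Y$ at the relative interior point $\bar y$. It is therefore constant, and equal to $v$, on $\bar y+V$. This gives the claim about payoffs.

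Since $\bar x\in X$, we also have $\bar x^\top Ay=v$ on $\bar y+V$. By (G1) no surplus is zero, so $\bar y+V$ contains no pure action. In particular, no $y_s$ is pure.

Suppose that $y_1^r,\dots,y_q^r$ are linearly dependent for infinitely many $r$. By Lemma 11(a), along a subsequence their span contains a fixed $e_j$. Comparing coordinate sums shows that $e_j-y_1^r\in V^r$. In the limit $e_j\in y_1+V=\bar y+V$, a contradiction. Hence $\dim V=q-1$. So $y_1,\dots,y_q$ are affinely independent, and therefore linearly independent.

Steps 2 and 3 apply equally with the players exchanged.

*Step 4: Counting dimensions.* The span of the $y_s$ has dimension $q$ and contains $\ker\bar A=\mathbb R\bar y$. Its image under $\bar A$ is thus a subspace of $\mathbb R^I$ of dimension $q-1$. This subspace is orthogonal to $x_1,\dots,x_p$ by Step 3, and to $\hat x$ by the definition of the equalizer.

These $p+1$ vectors are linearly independent. Otherwise $\hat x$ would be an affine combination of the $x_t$. Since $\bar y^\top Bx_t=\bar y^\top B\bar x$ for every $t$, this would contradict (G2). We conclude that $(p+1)+(q-1)\le k$. ∎

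## 4 Tightness of the threshold

**Theorem 12.** *Let $p+q\le k\le\min(m,n)$. There is a nonempty open set of instances in each of which a Nash equilibrium of size $k$ survives.*

**Proof sketch.** (The complete proof is in Appendix C.) We let all the row types share $q$ actions, and divide the other $k-q\ge p$ actions among them, so that each type has at least one of his own. The column types share $p$ actions in the same way. We require each type to earn the same against all opposing types, and to be indifferent among his actions against some mixture of them. This is a square system of equations. We construct a game in which it has a nonsingular positive solution, which therefore persists in all nearby games. Finally, we choose a perturbation that discourages each type from using the private actions of the others. ∎

Thus the assumption $p+q>\min(m,n)$ in Corollary 9 is necessary as well as sufficient.

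## 5 Two types on one side

We now take $p=1$ and $q=2$, the information structure of the nonexistence example in [13, Lemma 6].

Fix a generic game and a Nash equilibrium $(\bar x,\bar y)$ of size $k\ge2$ with support $(I,J)$. The number $d_j(x)=((K_1-K_2)x)_j$ measures how much more the first column type likes action $j$ than the second does. Suppose that the numbers $d_j(\bar x)$, $j\in J$, are distinct. Name the actions in $J$ by $1,\dots,k$ so that $d_1(\bar x)>\dots>d_k(\bar x)$. Let $C_l=c_1+\dots+c_l$ be the partial sums of the row player's surpluses.

**Theorem 13.** *Let $p=1$ and $q=2$, and let $(\bar x,\bar y)$ be a Nash equilibrium of size $k\ge2$ of a generic game.*

(a) *If the numbers $d_j(\bar x)$, $j\in J$, are distinct, the equilibrium survives if and only if the sequence $C_1,\dots,C_{k-1}$ changes sign.*

(b) *If the entries of $K_1$ and $K_2$ are i.i.d. with a density, the equilibrium survives with probability $1-2/k$.*

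The coordination game of the introduction is generic, and its surpluses are $\frac1{27}(-6,2,4)$. The first perturbation orders the locations as $2,1,3$, giving the partial sums $\frac2{27},-\frac4{27}$. The second orders them as $1,2,3$, giving $-\frac6{27},-\frac4{27}$.

*Proof.* (a) $\Rightarrow$: Take a convergent sequence of MINthenMAX-NE $(x^r;y_1^r,y_2^r)$ with support $(I,J)$ and $\varepsilon_r\to0$. By Lemma 5, $x^r\to\bar x$ and the witnesses for $x^r$ tend to $\bar y$. Let $y_1,y_2$ be the limits of $y_1^r,y_2^r$.

If the first type uses $j$ and the second uses $j'$, adding their best-response inequalities gives $d_j(x^r)\ge d_{j'}(x^r)$. For large $r$ this means $j\le j'$. So, along a subsequence, there is an $l$ such that the first type uses only actions $j\le l$, and the second only actions $j\ge l$.

We claim that $x^r$ earns the same against both types for all large $r$. Suppose instead that, infinitely often, it earns strictly less against the first type (the other case is symmetric). Then its witness is $y_1^r$. So $y_1^r$ eventually has support $J$, which forces $y_2^r=e_k$. Every action with support $I$ that is close enough to $x^r$ has the same worst case as $x^r$. Since $x^r$ maximizes the best case among these actions, $(A+\varepsilon_rH_1)e_k$ is constant on $I$. In the limit $Ae_k$ is constant on $I$, contradicting (1).

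Write $\bar y=\lambda y_1+(1-\lambda)y_2$ with $\lambda\in[0,1]$. By the claim, $\bar x^\top Ay_1=\bar x^\top Ay_2=v$. No surplus is zero, so neither $y_1$ nor $y_2$ is pure, and hence $1<l<k$. For some $\theta\in[0,1]$,
$$\lambda y_1=\sum_{j<l}\bar y_je_j+\theta\,\bar y_le_l.\tag{2}$$
Therefore $0=\lambda(\bar x^\top Ay_1-v)=(1-\theta)C_{l-1}+\theta C_l$. By (G1) both partial sums are nonzero, so they have opposite signs.

$\Leftarrow$: Let $C_{l-1}C_l<0$, where $1<l<k$. Define $x(\varepsilon)$, supported in $I$ and with coordinate sum one, by making the first type indifferent among $1,\dots,l$ and the second among $l,\dots,k$. Define $y(\varepsilon)$, supported in $J$ and with coordinate sum one, by making the row player indifferent on $I$, and let $v(\varepsilon)$ be the resulting payoff.

By (1), these two square linear systems are nonsingular at $\varepsilon=0$, with solutions $\bar x$ and $\bar y$. So for small $\varepsilon$ their solutions are mixed actions near $\bar x$ and $\bar y$, and the actions outside $I$ and $J$ remain inferior.

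For $j>l$, the second type is indifferent between $j$ and $l$. The first type's gain from playing $j$ instead of $l$ is therefore $\varepsilon\,[d_j(x(\varepsilon))-d_l(x(\varepsilon))]<0$. Thus $1,\dots,l$ are best responses of the first type. Symmetrically, $l,\dots,k$ are best responses of the second.

The numbers $y(\varepsilon)_j\,[x(\varepsilon)^\top A_1e_j-v(\varepsilon)]$ sum to zero and tend to $c_j$. Hence their partial sums satisfy $(1-\theta)C_{l-1}(\varepsilon)+\theta C_l(\varepsilon)=0$ for some $\theta\in(0,1)$. Use this $\theta$ to split $y(\varepsilon)=\lambda y_1+(1-\lambda)y_2$ as in (2). Then $0<\lambda<1$, both column types best-respond, and $x(\varepsilon)$ earns $v(\varepsilon)$ against each. By Lemma 2(b), the profile is a MINthenMAX-NE.

(b) The variables $d_j(\bar x)$ depend on disjoint sets of entries, and are i.i.d. with a density. So they order $J$ uniformly at random.

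We use the classical cyclic-shift argument (see Spitzer [15]). Fix an order. By (G1), the sums $C_0=0,C_1,\dots,C_{k-1}$ are distinct. The cyclic shift that starts after position $l$ has the proper partial sums $C_i-C_l$, $i\ne l$. These are all positive only for the $l$ that minimizes $C_l$, and all negative only for the $l$ that maximizes it. Hence exactly $k-2$ of the $k$ shifts have a sign change. ∎

## 6 Summary and future directions

Under MINthenMAX, whether a mixed equilibrium survives depends on the number of types, even when the differences between them vanish. Generically, the types must divide the Nash action among themselves so that the opponent's payoff does not depend on which of them he faces. Each type uses up one dimension, and only $k$ are available.

For the pure equilibria of coordination games studied in [13, Sec. 5], enlarging the type sets preserves every equilibrium set of locations. Our results show that adding types can eliminate mixed equilibria. We see three natural continuations.

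*Survival probabilities.* Theorem 12 provides an open set of games, and does not claim that a suitable perturbation exists for every game. We do not know the survival probability beyond Theorem 13. For fixed $p,q$ and Gaussian perturbations, does it tend to one as $k$ grows?

*More players.* Lemma 5 relies on having two players. With more players, a witness may be a correlated distribution over the actions of the others. We do not know whether Corollary 9 has an analogue there.

*Infinite type sets.* Our dimension count needs finitely many types. It would be interesting to treat the case in which each payoff is known only to lie in a short interval.

## A Proof of Proposition 7 (Survival under MIN)

We use the fixed point index of a continuous self-map of a polytope, on a relatively open set whose boundary has no fixed point [10]. It has the following properties.

- A nonzero index implies a fixed point.
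- The index is unchanged by homotopies with no fixed point on the boundary, and by shrinking the open set to a neighborhood of its fixed points.
- If the open set is mapped into a smaller polytope, the index may be computed in that polytope.
- A fixed point in the relative interior, near which the map is affine with no eigenvalue $1$, has index $\pm1$.

Let $(\bar x,\bar y)$ have support $(I,J)$, and let $E$ be the set of MIN-NE of $G_0$ with this support. By Lemma 5(b), $E$ is both open and closed in the compact set of MIN-NE of $G_0$. Choose a relatively open set $N\supseteq E$ of profiles whose closure contains no other MIN-NE of $G_0$.

For $\delta>0$, let $F_{\varepsilon,\delta}$ map a profile to the profile in which row type $t$ plays the unique maximizer over $\Delta_m$ of
$$\min_s x^\top(A+\varepsilon H_t)y_s-\tfrac\delta2\|x-\bar x\|^2,$$
and similarly for the column types. This map is continuous in the profile and in $\varepsilon$.

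As $(\varepsilon,\delta)\to0$, every limit of fixed points is a MIN-NE of $G_0$. Hence there is an $\varepsilon_0>0$ such that $F_{\varepsilon,\delta}$ has no fixed point on the boundary of $N$ when $0\le\varepsilon\le\varepsilon_0$ and $0<\delta\le\varepsilon_0$. In this range, its index on $N$ equals that of $F_{0,\delta}$.

The map $F_{0,\delta}$ assigns the same action to all types of a player. So we may compute its index on the polytope of such profiles, which we identify with $\Delta_m\times\Delta_n$. The only point of $E$ in this polytope is $(\bar x,\bar y)$. Thus the fixed points in $N$ tend to $(\bar x,\bar y)$ as $\delta\to0$.

On a fixed neighborhood of $(\bar x,\bar y)$, the actions outside $I$ and $J$ are inferior by a fixed margin. For small $\delta$, this neighborhood is therefore mapped into the face of action pairs supported in $(I,J)$, and the fixed points in $N$ lie in the relative interior of that face. With $(\xi,\eta)=(x-\bar x,y-\bar y)$, their first-order conditions read
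$$\delta\,(\xi,\eta)=T(\xi,\eta):=(P_IA\eta,\ P_JB\xi),$$
where $P_I,P_J$ are the orthogonal projections onto $D_I,D_J$.

By (1), $T$ is invertible on $D_I\times D_J$, so a small $\delta$ is not one of its eigenvalues. Then $(\bar x,\bar y)$ is the only fixed point in $N$. Near it, the map on the face is affine with linear part $T/\delta$, so the index is $\pm1$.

It follows that for every $\varepsilon\le\varepsilon_0$ and all small $\delta$, the map $F_{\varepsilon,\delta}$ has a fixed point in $N$. Letting $\delta\to0$ gives a MIN-NE of $G_\varepsilon(w)$ in the closure of $N$. By Lemma 5(b), its support is $(I,J)$ for all small $\varepsilon$. ∎

## B Proof of Lemma 11 (Equilibria of generic games)

We use the following facts about semialgebraic sets [8, Ch. 2–4].

- Sets defined by first-order formulas in polynomial equations and inequalities are semialgebraic. This covers all the sets below.
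- A semialgebraic map does not increase dimension. If its image has dimension at most $a$ and its fibers have dimension at most $b$, its domain has dimension at most $a+b$.
- Any finitely many semialgebraic subsets of $\mathbb R^N$ have an *adapted cylindrical decomposition*: a finite partition of $\mathbb R^N$ into cells, such that each of the sets is a union of cells. The projections of the cells to an initial block of coordinates again form a cylindrical decomposition. The cells above a cell of $\mathbb R^{N-1}$ are graphs of continuous functions and the bands they delimit. Each cell is open or of lower dimension. A cell with the same dimension as its projection is the graph of a continuous map on that projection.

*The count for one type.* Fix $x$ and $y_1,\dots,y_q$. Let $I'=\operatorname{supp}x$ and $d=|I'|-1=\dim D_{I'}$. We prove two bounds in the space of matrices $M$.

(i) The matrices for which $x$ is pinned or insured have codimension at least $d$.

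(ii) The matrices for which $x$ is a MINthenMAX-BR, but is neither pinned nor insured, have codimension at least $d+1$.

Fix a set $S$, and let $\nu=\dim V_S$. Fix also a subspace $L\supseteq V_S$ of dimension $\nu+h$, and an integer $\kappa\ge0$. Consider the matrices satisfying
$$x^\top MV_S=0,\qquad\dim Z_S=\kappa,\qquad Z_S^\top ML=0.\tag{3}$$
The space $Z_S$ is the kernel of a linear map from $D_{I'}$ to the dual of $V_S$. So if (3) has a solution, then $\nu\ge d-\kappa$.

For a given $\kappa$-dimensional $Z\subseteq D_{I'}$, the conditions $x^\top MV_S=0$ and $Z^\top ML=0$ are $\nu+\kappa(\nu+h)$ linear equations on $M$. They are independent because $x\notin D_{I'}$. The subspaces $Z$ form a family of dimension $\kappa(d-\kappa)$. Hence the solutions of (3) have codimension at least
$$\nu+\kappa(\nu+h)-\kappa(d-\kappa)\ \ge\ \nu+\kappa h\ \ge\ d+\kappa(h-1).\tag{4}$$

For (i), take $L=\operatorname{span}\{y_s:s\in S\}$, so that $h=1$. If $x$ is pinned, (3) holds for some $S$ with $\kappa=0$. If $x$ is insured, (3) holds with $S$ the set of all types. Indeed, $L=V_S+\mathbb Ry$ for the point $y$ of Definition 10, and $D_{I'}^\top My=0$. There are finitely many choices of $S$ and $\kappa$, so (i) follows from (4).

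For (ii), let $S$ be the set of types against which $x$ earns the least, so that $x^\top MV_S=0$. A witness $y$ for $x$ lies in $\operatorname{conv}\{y_s:s\in S\}$ and satisfies $D_{I'}^\top My=0$. Since $x$ is not pinned, $\kappa=\dim Z_S\ge1$. Since $x$ is not insured, $S$ is not the set of all types.

Let $s^*$ be a type against which $x$ earns the most. The payoff against $y_{s^*}$ differs from the payoff on the affine hull of $\{y_s:s\in S\}$. So $y_{s^*}$ lies outside this hull and, having coordinate sum one, outside the span as well. Thus $L=\operatorname{span}\{y_s:s\in S\cup\{s^*\}\}$ has $h=2$.

Let $\xi\in Z_S$. For $s\in S$ we have $\xi^\top My_s=\xi^\top My=0$. Hence, for small $\theta>0$, both $x+\theta\xi$ and $x-\theta\xi$ are mixed actions with the same worst case as $x$. Neither can have a higher best case than $x$, so $\xi^\top My_{s^*}=0$. Thus (3) holds with $h=2$ and $\kappa\ge1$. There are finitely many choices of $S$, $s^*$, and $\kappa$, so (ii) follows from (4).

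*The count for profiles.* Call a profile *special* if the actions of some player's types are linearly dependent and their span contains no pure action. Define
$$\begin{aligned}
\mathcal B&=\{(G,\sigma):\sigma\text{ is balanced in }G\},\\
\mathcal E&=\{(G,\sigma):\sigma\text{ is a MINthenMAX-NE of }G\},\\
\mathcal S&=\{(G,\sigma)\in\mathcal B:\sigma\text{ is special}\}.
\end{aligned}$$

Fix the support of every type, and let $\Sigma$ be the set of profiles with these supports. Its dimension is the sum of the numbers $d$ over all the types. For a fixed $\sigma\in\Sigma$, the conditions on different types concern different matrices. By (i) and (ii), the games $G$ with $(G,\sigma)\in\mathcal B$ have codimension at least $\dim\Sigma$. Those with $(G,\sigma)\in\mathcal E\setminus\mathcal B$ have codimension at least $\dim\Sigma+1$.

The special profiles in $\Sigma$ have dimension less than $\dim\Sigma$. Indeed, in such a profile the action of some type lies in the span of the actions of the same player's other types. This span contains no vertex of that type's face of the simplex. So, given all the other actions, his action is confined to a proper affine subspace of his face.

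There are finitely many choices of supports, and therefore
$$\dim\mathcal B\le\dim\mathcal G,\qquad\dim(\mathcal E\setminus\mathcal B)<\dim\mathcal G,\qquad\dim\mathcal S<\dim\mathcal G.$$

*The partition.* Take a cylindrical decomposition adapted to $\mathcal B$, $\mathcal E$, and $\mathcal S$, with the coordinates of $G$ first, and project it to $\mathcal G$. Let $\mathcal C$ be an open cell of $\mathcal G$. Every cell above $\mathcal C$ has dimension at least $\dim\mathcal G$, so it is disjoint from $\mathcal E\setminus\mathcal B$ and from $\mathcal S$. This proves (a).

The cells of $\mathcal B$ above $\mathcal C$ have dimension exactly $\dim\mathcal G$. They are therefore pairwise disjoint graphs of finitely many continuous maps $f_i$ on $\mathcal C$. Each graph is contained in $\mathcal E$ or disjoint from it.

Let $\sigma$ be balanced along a path $G(\theta)$, $\theta\in[0,1]$, in $\mathcal C$. The finitely many sets $\{\theta:f_i(G(\theta))=\sigma\}$ are closed and disjoint, and they cover $[0,1]$. So one of them is the whole interval. This proves (b). ∎

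## C Proof of Theorem 12 (Tightness)

It suffices to treat $m=n=k$. For larger games, we require in addition that every extra action be strictly dominated in $(A,B)$ by one of the first $k$, which is an open condition.

*The supports.* Choose a set $I_0$ of $q$ row actions, and partition the remaining row actions into $p$ nonempty blocks. Let $I_t$ be the union of $I_0$ and the $t$-th block. Define $J_0$, of size $p$, and $J_1,\dots,J_q$ symmetrically.

Fix mixed actions $x_t$ with support $I_t$ and $y_s$ with support $J_s$. Fix positive probability vectors $\mu\in\mathbb R^p$ and $\lambda\in\mathbb R^q$, and put
$$\xi_t=\mu_tx_t,\qquad\eta_s=\lambda_sy_s,\qquad\bar x=\sum_t\xi_t,\qquad\bar y=\sum_s\eta_s.$$

*The game.* The vectors $(\xi_t)_t,(e_i)_{i\in I_0}$ are linearly independent, and we complete them to a basis of $\mathbb R^k$. We complete $(\eta_s)_s,(e_j)_{j\in J_0}$ to a second basis. Let $\Pi_r=\mathrm{Id}_r-\frac1r\mathbf 1\mathbf 1^\top$. Define $A$ and $B$ by giving the bilinear forms $x^\top Ay$ and $y^\top Bx$ the respective matrices
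$$\begin{pmatrix}0&2\,\mathrm{Id}_p&0\\ \Pi_q&0&0\\0&0&\mathrm{Id}\end{pmatrix},\qquad
\begin{pmatrix}0&\Pi_p&0\\2\,\mathrm{Id}_q&0&0\\0&0&\mathrm{Id}\end{pmatrix}.$$
In both matrices, the rows refer to the first basis (for $x$), in blocks of sizes $p,q,k-p-q$. The columns refer to the second basis (for $y$), in blocks of sizes $q,p,k-p-q$. We read off three properties of $A$.

- **(P1)** $x_t^\top Ay_s=0$ for all $t,s$.
- **(P2)** $\ker A=\mathbb R\bar y$, and the rows of $A$ indexed by $I_0$ sum to zero.
- **(P3)** If $y\in\operatorname{span}\{y_s\}$ and $Ay$ is constant on $I_0$, then $y\in\mathbb R\bar y$.

The symmetric properties hold for $B$.

*The equations.* For a $(p,q)$-game $G$, we now treat $x_t\in\mathbb R^{I_t}$ and $y_s\in\mathbb R^{J_s}$ as unknowns, together with weights $\lambda^t\in\mathbb R^q$ and $\mu^s\in\mathbb R^p$. All these vectors have coordinate sum one. Put $y^t=\sum_s\lambda_s^ty_s$. For every $t$ we require
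$$A_ty^t\text{ is constant on }I_t,\qquad x_t^\top A_ty_s\text{ does not depend on }s,\tag{5}$$
and symmetrically for every $s$. Row type $t$ contributes $(|I_t|-1)+(q-1)$ equations and equally many unknowns. The same holds for the column types, so the system is square.

When all $A_t=A$ and all $B_s=B$, the actions fixed above solve the system with $\lambda^t=\lambda$ and $\mu^s=\mu$. We call this the *base solution*.

*The base solution is nonsingular.* Let dotted variables solve the linearized homogeneous system. The vector $\dot y^t=\sum_s(\dot\lambda_s^ty_s+\lambda_s\dot y_s)$ has coordinate sum zero, and $A\dot y^t$ is constant on $I_t$. By (P2), this constant is zero.

The difference $\dot y^t-\dot y^{t'}$ lies in the span of the $y_s$. By (P3) it is a multiple of $\bar y$, and since its coordinates sum to zero, it vanishes. The $y_s$ are independent, so all the $\dot\lambda^t$ equal one vector $\dot\lambda$. The sets $I_t$ cover all rows, so the common vector $\dot y^t$ lies in $\ker A=\mathbb R\bar y$, and it vanishes too.

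Thus the vectors $\dot\eta_s=\dot\lambda_sy_s+\lambda_s\dot y_s$ sum to zero. Each is supported in $J_s$, and these sets are disjoint outside $J_0$, so each is supported in $J_0$. Symmetrically, the vectors $\dot\xi_t=\dot\mu_tx_t+\mu_t\dot x_t$ sum to zero and are supported in $I_0$.

The second condition in (5) gives $\dot x_t^\top Ay_s+x_t^\top A\dot y_s=\gamma_t$ for some number $\gamma_t$. By (P1), this becomes
$$\dot\xi_t^\top A\eta_s+\xi_t^\top A\dot\eta_s=\mu_t\lambda_s\gamma_t.$$
Summing over $s$ shows that $\gamma_t=0$.

Let $P$ be the $p\times q$ matrix whose rows are the restrictions of the $\dot\xi_t$ to $I_0$. Let $Q$ be the $p\times q$ matrix whose columns are the restrictions of the $\dot\eta_s$ to $J_0$. The last display and its analogue for $B$ read
$$P\,\Pi_q+2Q=0,\qquad2P+\Pi_p\,Q=0.$$
The matrices $\Pi_r$ are orthogonal projections. So $\|Q\|\le\frac12\|P\|$ and $\|P\|\le\frac12\|Q\|$ in operator norm, which gives $P=Q=0$. Hence $\dot\eta_s=0$. Taking coordinate sums gives $\dot\lambda_s=0$, and then $\dot y_s=0$. Symmetrically, $\dot\mu_t=0$ and $\dot x_t=0$.

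By the implicit function theorem, the system has a locally unique solution depending smoothly on $G$ near the base game. All its coordinates remain positive.

*The inequalities.* For $i\notin I_t$, evaluate at this solution the slack
$$g_{t,i}(G)=x_t^\top A_ty^t-(A_ty^t)_i,$$
and define the column types' slacks symmetrically. If all slacks are nonnegative, then $y^t$ is a witness for $x_t$ with positive weights, and likewise for the column types. By Lemma 2(b), the solution is then a MINthenMAX-NE that uses all $k$ actions of each player.

The slacks vanish at every nearby game in which all row types have one matrix $A'$ and all column types have one matrix $B'$. To see this, consider the square linear system in $\lambda'\in\mathbb R^q$ requiring that $\mathbf 1^\top\lambda'=1$ and that $A'\sum_s\lambda'_sy_s$ be constant on $I_0$. By (P3) it is nonsingular at the base solution, and hence nearby. So all the $\lambda^t$ coincide, and $A'y^t$ is constant on $\bigcup_tI_t$, which is the set of all rows. The column player is symmetric.

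Since the slacks are smooth, it follows that
$$g_{t,i}(G_\varepsilon(w))=\varepsilon\,\varphi_{t,i}(w,\varepsilon)$$
for a continuous function $\varphi_{t,i}$, near any pair $(w^0,0)$ in which $w^0$ has the underlying game $(A,B)$.

Choose $w^0$ by letting $H_t$ have entries $0$ in the rows of $I_t$ and $-1$ in the other rows, and defining $K_s$ symmetrically. The base solution solves (5) in $G_\varepsilon(w^0)$ for every $\varepsilon$, and all its slacks equal $\varepsilon$. So $\varphi_{t,i}(w^0,0)=1$, and the same holds for the column types. Hence all slacks are positive for every $w$ in a neighborhood of $w^0$ and all small $\varepsilon>0$.

Finally, the degenerate games form a semialgebraic null set, which is nowhere dense. So this neighborhood contains a nonempty open set of instances whose games are nondegenerate. In each of them, by Lemma 5, the equilibria we constructed have the support of a Nash equilibrium. That equilibrium has size $k$ and survives. ∎
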